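# Minimax Regret of Differentially Private Collaborative Bandits for Every Collaboration Structure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative bandits share feedback among $N$ users through a known matrix $W$. Wang et al. (RecSys 2020) gave private versions of CoLin and GOBLin whose added regret grows as $\sqrt T/\epsilon$, and asked for a lower bound. We determine the minimax regret under pure global differential privacy, up to logarithmic factors, for every $W$ and every sequence of user arrivals. Contexts are arbitrary but fixed in advance. One algorithm attains the rate without knowing the arrivals, and the lower bound holds even if they are known.

For $W$ of rank $r$ and $d$-dimensional contexts, the rate is at most $d\sqrt{rT}+d^{3/2}r/\epsilon$. Both terms are a factor $\sqrt r$ below the optimal rate for general reward-private linear bandits of dimension $dr$. Under local privacy, our bounds match up to logarithms and a factor $\sqrt d$ in the privacy term.

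## 1 INTRODUCTION

A collaborative recommender uses one person's feedback to improve its recommendations to others. The same sharing exposes that feedback. Wang et al. [1] protected it by perturbing the statistics of CoLin [2] and GOBLin [3]. Their main result [1, Theorem 2] bounds the regret of DP-CoLin, and the collaboration matrix enters that bound only through the norms of its rows $w_u$.

Recent work on linear bandits has removed the factor $\sqrt T$ from the cost of privacy. A collaborative problem with $\operatorname{rank}W=r$ is a linear bandit of dimension $dr$, so those results apply. However, this reduction ignores the spectrum of $W$, how often each user appears, and the fact that each round involves only $d$ of the $dr$ dimensions.

We identify a quantity $\Psi_G$, depending on $W$ and the visit counts, that equals the minimax regret up to logarithms. The table compares the bounds for user parameters of unit norm, omitting logarithms.

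| Result | Regret | Tight for every $W$? |
|---|---|---|
| DP-CoLin [1] | $dN\sqrt T+\sqrt{dNT}\max_u\lVert w_u\rVert/\epsilon$ | no |
| Optimal linear bandit rate in dimension $dr$ (Section 2) | $dr\sqrt T+(dr)^{3/2}/\epsilon$ | no |
| Theorem 2 | $\Psi_G\le d\sqrt{rT}+d^{3/2}r/\epsilon$ | yes |

Our algorithm sorts arriving users into groups that are close to low-dimensional, and runs a private learner in each group. If the sorting fails at some target regret, the rejected users form a hard instance at that regret. This links the upper and lower bounds.

## 2 RELATED WORK

**Collaborative bandits.** CoLin [2] mixes the preferences of neighbors, and GOBLin [3] uses Laplacian regularization. Wu and Amini [4] give non-private bounds in terms of an effective dimension of the user graph. The closest private work is [1], whose model we use. We know of no earlier private lower bound for a general $W$.

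**Differential privacy.** Shariff and Sheffet [5] studied jointly private linear bandits. Chen et al. [6] obtained an additive privacy cost for i.i.d. contexts. For adaptive contexts in dimension $D$, Zhou [7] obtains $\tilde O(D\sqrt T+D^{5/2}/\epsilon)$ and describes concurrent work of Saha et al. with $D^2/\epsilon$. These results use approximate privacy and also protect contexts. When all actions are released, as in [1], a recent preprint states the minimax rate $\min\{T,D\sqrt T+D^{3/2}/\epsilon\}$; we take this statement from Luu's account [8]. Our theorem gives the same rate at $N=1$, and we do not claim that rate as new.

**Techniques.** Our proofs build on the following ideas.

- Independent elimination layers come from SupLinUCB [9], and noisy trees from [10, 11].
- Uncertainty weights come from [12] and were used for privacy in [6, 7].
- Exploration inversely proportional to the gap goes back to Abe and Long [13]. Unbiased design-based estimates are standard in adversarial linear bandits.
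- Our filter combines online PCA [14] with leverage reweighting and online leverage scores [15, 16].
- A different purely private imitation of Gaussian noise appears in [17].
- Our lower bound uses scores and integration by parts, as does the score attack [18].

## 3 PRELIMINARIES

### 3.1 Collaborative Contextual Bandits

Let $W\in\mathbb R^{N\times N}$ be arbitrary, with rows $w_u$ written as column vectors. The unknown $\Theta\in\mathbb R^{d\times N}$ satisfies $\|\Theta\|_F\le S$. Put $\beta_u=\Theta w_u$.

In round $t\le T$, user $u_t$ arrives with a finite pool $X_t$ in the unit ball of $\mathbb R^d$. The learner picks $x_t\in X_t$. The reward $r_t\in[-1,1]$ is a fresh draw from a law that depends only on $(t,x_t)$ and has mean $\langle x_t,\beta_{u_t}\rangle$. The regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\max_{x\in X_t}\langle x-x_t,\beta_{u_t}\rangle .$$
Users, pools and reward laws are fixed before play. The learner knows $W,S,d,T$, but not the visit counts $T_u=|\{t:u_t=u\}|$.

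Throughout, $\epsilon\in(0,1]$ is the privacy level and $\delta\in(0,1]$ is a failure probability for regret. Let
$$B=\max\{1,S\max_u\|w_u\|\},\qquad L=\log(4dNTB/\delta).$$
The letter $C$ denotes absolute constants, and $\|y\|_A^2=y^\top Ay$.

### 3.2 Differential Privacy

As in [1], users and pools are public. Two reward sequences in $[-1,1]^T$ are neighbors if they differ in one entry.

**Definition 1 (Global privacy).** A learner is $\epsilon$-DP if, on neighboring reward sequences, the probabilities of any set of arm sequences differ by a factor of at most $e^\epsilon$.

**Definition 2 (Local privacy).** In a local protocol, each user computes messages from her own rewards, her own coins and the public history. The server chooses arms from the public history. The protocol is $\epsilon$-LDP if the whole transcript of arms and messages satisfies the inequality of Definition 1.

Definition 2 protects one reward, which is the unit to which [1, Lemma 3] calibrates its local noise.

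### 3.3 Standard Tools

- **Optimal design [19].** Every finite $X\subset\mathbb R^d$ carries a distribution $\pi$ such that $Q=\mathbb E_\pi xx^\top$ has range $\operatorname{span}X$ and $x^\top Q^+x\le d$ on $X$.
- **Vector Bernstein inequality [20].** Independent centered vectors with $\|Y_i\|\le a$ and $\sum\mathbb E\|Y_i\|^2\le v$ satisfy $\mathbb P(\|\sum Y_i\|\ge s)\le2\exp(-s^2/(2v+2as/3))$.
- **Gaussian concentration.** For $s\ge1$, a centered Gaussian vector satisfies $\|Y\|^2\le Cs\,\mathbb E\|Y\|^2$ with probability at least $1-e^{-s}$.

## 4 OPTIMAL PRIVATE COLLABORATIVE BANDITS: THE COLIN MODEL

We first define the rate. A *witness* is a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le S^2$, together with a nonempty set $U$ of users for which $z_u=\Sigma^{1/2}w_u\ne0$. With $e_u=z_u/\|z_u\|$, set
$$n_U=|U|,\quad H_U=n_U\min_{u\in U}T_u,\quad \Delta_U=\min\{1,\min_{u\in U}\|z_u\|\},\quad k_U=\frac{n_U}{\|\sum_{u\in U}e_ue_u^\top\|_{\rm op}} .$$
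One can read $\Sigma$ as a prior covariance. The witness then has $H_U$ rounds with signal at least $\Delta_U$, spread over effectively $k_U$ independent users.

For a cost function $c$, let
$$\Psi[c]=\sup_{(\Sigma,U)}\ \min\{H_U\Delta_U,\ c(n_U,H_U,k_U)\},\tag{1}$$
with value $0$ if there is no witness. We write $\Psi_G,\Psi_L^+,\Psi_L^-$ for (1) with the costs
$$c_G(n,H,k)=d\sqrt{kH}+\frac{d^{3/2}k}{\epsilon},\qquad c_L^+=d\sqrt{kH}+\frac{d^{3/2}\sqrt{kn}}{\epsilon},\qquad c_L^-=c_G+\frac{d\sqrt{kn}}{\epsilon}.$$
Each cost is nondecreasing and homogeneous of degree one in $(n,H,k)$.

For the algorithms and upper bounds we take $S=1$. Replacing $(W,\Theta)$ by $(SW,\Theta/S)$ achieves this without changing (1), and gives $\|w_u\|\le B$.

### 4.1 Global Differential Privacy

The algorithm, DP-Route, uses $c=c_G$. It routes users to *cells* and runs a separate learner in each cell. Routing never uses rewards.

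**Filters.** A filter has parameters $\lambda>0$ and $\kappa\le1/4$. It stores a matrix $\Gamma$, initially $0$, and a subspace $V$, initially $\{0\}$. Let $P_V$ denote orthogonal projection. On input $v\in\mathbb R^N$, the filter does the following.

1. Set $a=\min\{1,\ \kappa/\|v\|^2_{(\lambda I+\Gamma)^{-1}}\}$. If $a=1$, output $P_Vv$. Otherwise reject the input.
2. In either case, add $avv^\top$ to $\Gamma$. If $P_V^\perp\Gamma P_V^\perp$ now has an eigenvalue above $\lambda$, add its top eigenvector to $V$.

**Cells.** A cell $(n,m,R)$, with $n$ a power of two, is offered at most $n$ users and serves each admitted user at most $m$ times. The number $R\ge1$ is its regret budget. Put $H=nm$.

If $H\le R$, the cell admits everyone and plays arbitrarily. Otherwise, let $\Delta=R/H$ and $\lambda=n\Delta^2$, and let $k$ be the largest element of $\{0,1,2,4,\dots,n\}$ with $c(n,H,k)\le R$. For each $p\in\{n,n/2,\dots,1\}$ with $p>k$, the cell has a filter with parameters $\lambda$ and $\kappa=p/(4n)$.

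The filters are connected in series in decreasing order of $p$. A user is admitted if $w_u$ passes through all of them. By Lemma 3 below, the final outputs span at most $k$ dimensions. Let $v_u\in\mathbb R^k$ be the coordinates of the output in an orthonormal basis built online. The cell plays arbitrarily if $k=0$, and runs Algorithm 1 otherwise.

**Routing.** For each $m=1,2,4,\dots$, keep a chain of cells $(n,m,R)$ with $n=2^{\lceil\log_2N\rceil},\dots,2,1$ and a common budget, initially $R=1$. At her $m$-th visit, a user is offered to these cells in order. The first cell to admit her serves her visits $m,\dots,2m-1$.

A cell *overflows* when it has rejected more than $n/2$ users. Its chain is then closed to new users, and the current user is offered to a fresh chain with budget $2R$. Thus no cell is offered more than $n$ users.

**Algorithm 1 (Learner in a cell).** Let $J=\lceil\log_2(1/\Delta)\rceil$ and $\Lambda=C_0L^3$, where $C_0$ is a large absolute constant. For layers $j=1,\dots,J$, set
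$$\alpha_j=2^{-j},\qquad \rho_j=\frac{2^j}{2^{J+1}-2},\qquad \tau_j=\frac{\alpha_jdk}{R\Lambda},\qquad A_j=I_{dk},\qquad b_j=0 .$$
In round $t$, set $F=v_{u_t}\otimes I_d$ and $X=X_t$, and draw $\hat\jmath_t\sim(\rho_j)$. For $j=1,2,\dots$:

1. Take an optimal design $(\pi,Q)$ on $X$. Put $M=Q(I+dQ)^{-1}$ and $\tilde x=(I+dQ)^{-1}x$.
2. Let $a$ be the largest number in $(0,1]$ with $a\operatorname{tr}(A_j^{-1}FMF^\top)\le\tau_j$.
3. If $a=1$ and $j<\hat\jmath_t$, put $\hat\beta=F^\top A_j^{-1}b_j$. Keep in $X$ the arms whose value under $\hat\beta$ is within $4\alpha_j$ of the largest, and go to layer $j+1$.
4. Otherwise put $q(x)=a^2\|F\tilde x\|^2_{A_j^{-1}}/\tau_j$ and $Z=1+\mathbb E_\pi q$. Play $x_t=x$ with probability $\pi(x)(1+q(x))/Z$, and put
$$\zeta=\frac{aZ\,\tilde x_t}{1+q(x_t)}.$$
Add $aFMF^\top$ to $A_j$. Feed $F\zeta r_t$ to the tree of layer $j$, let $b_j$ be the tree's noisy prefix sum, and end the round.

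We use $M$ in place of $Q$ because of two inequalities:
$$M\preceq I/d,\qquad \langle x,y\rangle^2\le2d\,\|y\|_M^2\quad(x\in X,\ y\in\mathbb R^d).\tag{2}$$
The second follows from $x^\top M^+x=x^\top Q^+x+d\|x\|^2$. The factors of $d$ in (2) cancel, so the projection error made in routing is not amplified by $\sqrt d$.

#### 4.1.1 Privacy Analysis of DP-Route

A reward can move a statistic only along one of finitely many public directions. This allows purely private noise that is Gaussian except with small probability.

**Lemma 1 (Noise).** Let $y_1,\dots,y_s$ have norm at most 1, with $s\le T$. For $\omega\in(0,1)$ and $\epsilon_0>0$, put $\iota=\sqrt{2\log(2T/\omega)}$ and $\sigma=\iota/\epsilon_0$. Let $\xi$ be an $\mathcal N(0,\sigma^2I)$ vector plus $K$ independent jumps, each uniform on the list $\pm\sigma\iota y_l$, where $\mathbb P(K=i)=(1-\omega)\omega^i$. Then the density $f$ of $\xi$ satisfies $f(z+ty_l)\le e^{\epsilon_0}f(z)$ for all $z$, all $l$ and $|t|\le1$.

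*Proof.* Fix $y=\pm y_l$. Conditioning on the first jump gives $f(z)\ge\frac{\omega}{2T}f(z+\sigma\iota y)$. Since $f$ is a mixture of Gaussians of covariance $\sigma^2I$, the function $\psi(t)=\log f(z+ty)+t^2/(2\sigma^2)$ is convex. Hence
$$\langle y,\nabla\log f(z)\rangle=\psi'(0)\le\frac{\psi(\sigma\iota)-\psi(0)}{\sigma\iota}\le\frac{\iota^2/2+\iota^2/2}{\sigma\iota}=\epsilon_0 .$$
Integrating along $y$ proves the claim. ∎

**Lemma 2 (Sensitivity and moments).** In step 4,
$$\|F\zeta\|^2_{A_j^{-1}}\le\tfrac94\tau_j,\qquad \mathbb E[\zeta r_t]=aM\beta_{u_t},\qquad \mathbb E[\zeta\zeta^\top]\preceq3aM .$$

*Proof.* We have $\mathbb E_\pi\tilde x\tilde x^\top\preceq M$, so step 2 gives $\mathbb E_\pi q\le1$. We use only the consequence $Z\le3$. The first claim follows from $q/(1+q)^2\le1/4$. For the others, the sampling weights cancel to give $\mathbb E\zeta x_t^\top=a\mathbb E_\pi\tilde xx^\top=aM$ and $\mathbb E\zeta\zeta^\top\preceq a^2Z\,\mathbb E_\pi\tilde x\tilde x^\top$. ∎

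**Trees.** A tree receives a stream of vectors $\phi_ir_i$. The $\phi_i$ are public, as is a nondecreasing sequence of matrices $\Omega_i$ with $\|2\phi_i\|_{\Omega_i^{-1}}\le1$. When a dyadic interval $\mathcal I$ of stream positions ends at $i$, the tree releases
$$\sum_{l\in\mathcal I}\phi_lr_l+\Omega_i^{1/2}\xi .$$
Here $\xi$ is fresh noise from Lemma 1, with $y_l=2\Omega_i^{-1/2}\phi_l$, $\omega=\delta/(4T)$, $\epsilon_0=\epsilon/h$ and $h=1+\lfloor\log_2T\rfloor$. A noisy prefix sum adds at most $h$ releases.

DP-Route uses $\phi=F\zeta$ and $\Omega=9\tau_jA_j$, which is valid by Lemma 2.

**Theorem 1 (Privacy of DP-Route).** DP-Route is $\epsilon$-DP.

*Proof.* Include the draws $\hat\jmath_t$, the arms and all releases in the transcript, and factor its density in time order. Given the preceding transcript, only the at most $h$ releases that contain $r_t$ depend on $r_t$. By Lemma 1, changing $r_t$ changes each of these factors by at most $e^{\epsilon/h}$. ∎

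#### 4.1.2 Regret Analysis of DP-Route

The next three lemmas are proved in Appendices A and B.

**Lemma 3 (Routing).** Let $c$ be $c_G$ or $c_L^+$, and consider a cell with $H>R$.

(a) The final outputs span at most $k$ dimensions, and $\|v_u\|\le B$. There is $\vartheta\in\mathbb R^{dk}$ with $\|\vartheta\|\le1$ such that the errors $\gamma_u=\beta_u-(v_u\otimes I_d)^\top\vartheta$ satisfy $\sum_t\|\gamma_{u_t}\|^2\le CL^2R\Delta$, where the sum is over the rounds of the cell.

(b) If the cell overflows, then $R\le CL^5\Psi[c]$.

Call $(t,j)$ *ready* if the loop of round $t$, run without stopping at $\hat\jmath_t$, would find $a=1$ in layers $1,\dots,j$. Let $X_{t,j},M_{t,j},\hat\beta_{t,j}$ be the objects in that run. All of this is determined before $\hat\jmath_t$ is drawn. Define the noiseless estimate
$$\bar\beta_{t,j}=F_t^\top A_j^{-1}\sum_sa_sF_sM_s\beta_{u_s},$$
where $s$ ranges over the earlier rounds of the cell played in layer $j$.

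**Lemma 4 (Confidence bound).** With probability at least $1-3\delta/4$, every ready pair in every cell satisfies
$$\max_{x\in X_{t,j}}|\langle x,\hat\beta_{t,j}-\bar\beta_{t,j}\rangle|\le\alpha_j .$$

**Lemma 5 (Regret of a cell).** With probability at least $1-\delta$, every cell $(n,m,R)$ has regret at most $CL^5R$.

**Theorem 2 (Minimax regret under global privacy).** Fix any $W,S,d,\epsilon$ and any arrival sequence.

(a) On every instance, with probability at least $1-\delta$, DP-Route satisfies
$$\mathrm{Reg}(T)\le CL^{12}(1+\Psi_G).$$

(b) For every $\epsilon$-DP learner, even one that knows all arrivals and pools in advance, some instance with these arrivals has
$$\mathbb E\,\mathrm{Reg}(T)\ge\Psi_G/(CL^2).$$

*Proof.* Fix $m$. The budgets of its chains double, and every chain but the last has overflowed. By Lemma 3(b), these budgets sum to at most $C(1+L^5\Psi_G)$. There are $O(L)$ cells in a chain and $O(L)$ values of $m$, so Lemma 5 gives (a). Part (b) is proved in Appendix C. ∎

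Taking $\delta=1/T$ turns (a) into a bound in expectation. Since $k_U\le r=\operatorname{rank}W$ and $H_U\le T$,
$$\Psi_G\le d\sqrt{rT}+d^{3/2}r/\epsilon .\tag{3}$$
To compare with [1], note that a stochastic $W$ has $\max_u\|w_u\|\ge N^{-1/2}$. The DP-CoLin expression in Section 1 is below $T$ only if $T\ge d^2N^2$. In that range, each term of (3) is at most the corresponding DP-CoLin term. The first is smaller by a factor of at least $\sqrt N$, and the second no longer grows with $T$.

### 4.2 Local Differential Privacy

LDP-Route uses the cost $c_L^+$ and moves the trees to the users. In each cell, put $\tau_j'=\tau_jn/k$. Each admitted user has a public matrix $G_{u,j}$ for each layer, initially $I_d/(nB^2)$. Algorithm 1 changes in three places.

- Step 2 also requires $\operatorname{tr}((G_{u,j}+aM)^{-1}aM)\le\tau_j'$.
- Step 4 adds $a^2\|\tilde x\|^2_{(G_{u,j}+aM)^{-1}}/\tau_j'$ to $q(x)$, and afterwards adds $aM$ to $G_{u,j}$.
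- The user feeds $\zeta r_t$ to her own tree for layer $j$, with $\Omega=9\tau_j'G_{u,j}$. The server sets $b_j=\sum_u(v_u\otimes I_d)b_{u,j}$, where $b_{u,j}$ is user $u$'s noisy prefix sum.

#### 4.2.1 Privacy Analysis of LDP-Route

**Theorem 3 (Privacy of LDP-Route).** LDP-Route is $\epsilon$-LDP.

*Proof.* Each of the two terms of $q$ has $\pi$-mean at most 1. So $Z\le3$, and Lemma 2 still holds. Its proof also gives $\|\zeta\|^2_{G_{u,j}^{-1}}\le\frac94\tau_j'$ for the updated $G_{u,j}$, so the users' trees are valid. Rewards are used only inside these trees, and the proof of Theorem 1 applies. ∎

#### 4.2.2 Regret Analysis of LDP-Route

**Theorem 4 (Regret under local privacy).** Fix any $W,S,d,\epsilon$ and any arrival sequence.

(a) On every instance, with probability at least $1-\delta$, LDP-Route has regret at most $CL^{12}(1+\Psi_L^+)$.

(b) Every $\epsilon$-LDP protocol has expected regret at least $\Psi_L^-/(CL^2)$ on some instance with these arrivals.

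*Proof.* Appendix B proves Lemmas 4 and 5 for both algorithms, so (a) follows as in Theorem 2. Part (b) is proved in Appendix C. ∎

Since $c_L^+\le\sqrt d\,c_L^-$, we have $\Psi_L^+\le\sqrt d\,\Psi_L^-$. The local rate is therefore determined for fixed $d$. We do not close the remaining gap in $d$.

## 5 SPECTRAL FORM AND APPLICATION TO GOBLIN

### 5.1 A Spectral Form of the Rate

**Lemma 6.** Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\sum_uT_uw_uw_u^\top$. For any of the three costs, put
$$\bar\Psi[c]=\max_{1\le r\le N}\min\{T,\ S\sqrt{T\mu_r},\ c(N,T,r)\}.$$
Then $\Psi[c]\le2\bar\Psi[c]$. If all $T_u$ are equal and $WW^\top$ is invariant under a transitive group of permutations of the users, then also $\Psi[c]\ge\bar\Psi[c]$.

*Proof.* Given a witness, let $r=\lfloor k_U/2\rfloor+1$. Let $V$ be spanned by the top $r-1$ eigenvectors, and let $\Pi$ project onto $(\Sigma^{1/2}V)^\perp$. Then $\sum_U\|\Pi e_u\|^2\ge n_U-(r-1)n_U/k_U\ge n_U/2$. Therefore
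$$H_U\Delta_U^2/2\le\sum_{u\in U}T_u\|\Pi z_u\|^2\le\sum_uT_u\|\Sigma^{1/2}P_V^\perp w_u\|^2\le S^2\mu_r .$$
With $H_U\le T$ and $k_U\le2r$, this proves the first claim.

For the second, take a singular value decomposition $W=\sum_i\sigma_ia_ib_i^\top$, so that $\mu_i=\sigma_i^2T/N$. It suffices to treat $r$ with $\sigma_r>\sigma_{r+1}$, where $\sigma_{N+1}=0$. Take all users, and
$$\Sigma=\frac{S^2\sigma_r^2}{r}\sum_{i\le r}\sigma_i^{-2}b_ib_i^\top .$$
Then $W\Sigma W^\top$ is $S^2\sigma_r^2/r$ times a rank-$r$ spectral projection of $WW^\top$. By transitivity, this projection has constant diagonal $r/N$. Hence $\|z_u\|^2=S^2\mu_r/T$ and $k_U=r$. ∎

The following examples have equal visit counts and $S=\sqrt N$.

**Communities.** Suppose $W$ averages within $r$ communities of equal size. The global rate is $\min\{T,d\sqrt{rT}+d^{3/2}r/\epsilon\}$. For fixed $d$, the local rate is $\min\{T,\sqrt{rT}+\sqrt{rN}/\epsilon\}$. The ratio of the privacy terms is $\sqrt{N/r}$. The factor $\sqrt N$ that [1] attributes to local privacy is thus necessary for uniform $W$ and absent for $W=I$.

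**Overlapping neighborhoods.** Suppose $N$ is even and each user on a cycle averages over the next $N/2$ users. Fourier diagonalization gives $\sigma_r=\Theta(1/r)$ for $r\le N/2$. Provided $(T/d^2)^{1/3}$ and $\sqrt{T\epsilon}/d^{3/4}$ lie in $[1,N/2]$, the global rate is
$$(dT)^{2/3}+d^{3/4}\sqrt{T/\epsilon}.$$
This matrix has the same row norms as the one with two communities, but a different rate. Row norms therefore cannot determine the regret.

### 5.2 Global and Local Differential Privacy for GOBLin

Let $\mathcal L$ be the Laplacian of the user graph, and put $W=(I+\mathcal L)^{-1/2}$. Then
$$\|\Theta\|_F^2=\sum_u\|\beta_u\|^2+\sum_{\text{edges }\{u,v\}}\|\beta_u-\beta_v\|^2 ,$$
which is GOBLin's measure of smoothness. Theorems 1–4 therefore apply to every graph, and Lemma 6 gives the following explicit case.

**Corollary 1.** Consider a vertex-transitive graph with Laplacian eigenvalues $\nu_1\le\dots\le\nu_N$ and equal visit counts. Up to polylogarithmic factors and an additive polylogarithmic term, the minimax $\epsilon$-DP regret is
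$$\max_r\ \min\Big\{T,\ \frac{ST}{\sqrt{N(1+\nu_r)}},\ d\sqrt{rT}+\frac{d^{3/2}r}{\epsilon}\Big\}.$$
For fixed $d$, the minimax $\epsilon$-LDP regret is obtained by replacing $r/\epsilon$ with $\sqrt{rN}/\epsilon$.

## 6 CONCLUSION

We determined the regret of globally private collaborative bandits for every collaboration matrix and arrival sequence, which answers the lower bound question of [1]. The logarithmic factors are large, and we make no empirical claims. Two questions remain open: whether the same rates hold when contexts react to past recommendations, and how the local rate depends on $d$.

## APPENDIX A: PROOF OF LEMMA 3

**One filter.** For each input, let $y=P_V^\perp v$, computed before the update. We claim that after at most $n$ inputs,
$$\sum a\,yy^\top\preceq2\lambda I,\qquad \dim V\le2\kappa n .\tag{4}$$

Put $D=P_V^\perp\Gamma P_V^\perp$. An input adds $ayy^\top$ to $D$, and then removes the top eigencomponent if its eigenvalue exceeds $\lambda$. By interlacing, $D\preceq\lambda I$ between inputs. For $y\ne0$, Cauchy–Schwarz gives
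$$\kappa\ge\frac{a\langle v,y\rangle^2}{y^\top(\lambda I+\Gamma)y}\ge\frac{a\|y\|^2}{2\lambda}.$$
So every removed eigenvalue is at most $3\lambda/2$. The sum in (4) equals the final $D$ plus the removed components. These have mutually orthogonal ranges, which proves the first bound.

For the second bound, consider $\log\det(I+\Gamma/\lambda)-\log\det(I+D/\lambda)$. This is the log determinant of the Schur complement of the $V^\perp$ block in $I+\Gamma/\lambda$, so it does not decrease as $\Gamma$ grows. It rises by at least $\log2$ whenever $V$ grows. It starts at $0$ and never exceeds $n\log(1+\kappa)$. This proves (4).

By induction, $V$ also lies in the span of the inputs received so far.

**Part (a).** By (4), the subspace of filter $p$ has dimension at most $p/2$. The last filter has $p=2k$, or $p=1$ if $k=0$. If there is no filter, then $k=n$. In all cases the final outputs span at most $k$ dimensions.

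Each filter's subspace lies in that of the preceding filter. Hence the vector $w_u'$ that user $u$ carries at any point of the series is an orthogonal projection of $w_u$, and $\|v_u\|\le B$.

The difference $w_u-w_u'$ is a sum of $O(L)$ residuals $y$, each of weight $a=1$. By Cauchy–Schwarz and (4), the users who reach a given point of the series satisfy
$$\sum_u(w_u-w_u')(w_u-w_u')^\top\preceq CL^2\lambda I .\tag{5}$$
Let $\vartheta$ be the vectorization of $\Theta$ restricted to the output basis. Then $\|\vartheta\|\le1$ and $\gamma_u=\Theta(w_u-w_u')$. So $\sum_t\|\gamma_{u_t}\|^2\le CL^2m\lambda=CL^2R\Delta$.

**Part (b).** Some filter $p$ rejected a set $U_0$ of $n'\ge n/(CL)$ users, which we order by arrival. Let $w_u'$ be their inputs to this filter, and $a_u$ their weights.

Let $\bar V$ be the final subspace of the preceding filter. For the first filter, let it be the span of all inputs. Then $\dim\bar V\le p$. Moreover $w_u'=P_{V_u}w_u$ for a subspace $V_u\subseteq\bar V$ that contains all earlier inputs to filter $p$. Put $\bar w_u=P_{\bar V}w_u$.

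Fix $u\in U_0$, and let $\Gamma$ be the state on her arrival. The vector $\chi=(\lambda I+\Gamma)^{-1}w_u'$ lies in $V_u$. Because $u$ was rejected,
$$a_u\langle\chi,\bar w_u\rangle^2=a_u\langle\chi,w_u'\rangle^2=\kappa\,\chi^\top(\lambda I+\Gamma)\chi .$$
By (5),
$$\lambda\|\chi\|^2+\sum_{i\in U_0,\,i<u}a_i\langle\chi,\bar w_i\rangle^2\le CL^2\,\chi^\top(\lambda I+\Gamma)\chi .$$
Cauchy–Schwarz now yields
$$a_u\,\bar w_u^\top\Big(\lambda I+\sum_{i\in U_0,\,i<u}a_i\bar w_i\bar w_i^\top\Big)^{-1}\bar w_u\ \ge\ \kappa':=\frac{\kappa}{CL^2}.\tag{6}$$
Decrease the weights in order of arrival until (6) is an equality for every $u\in U_0$. This is possible because decreasing a weight can only increase the later left-hand sides.

With the new weights, define on $\bar V$
$$\bar\Gamma=\lambda I+\sum_{u\in U_0}a_u\bar w_u\bar w_u^\top,\qquad \ell_u=a_u\bar w_u^\top\bar\Gamma^{-1}\bar w_u\le\kappa' .$$
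Write the eigenvalues of $\bar\Gamma/\lambda$ as $1+s_i$. Then $\sum_i\log(1+s_i)=n'\log(1+\kappa')$, and $s_i\le B^2/\Delta^2\le(2NTB)^2$. Since $\log(1+s)\le\frac{s}{1+s}(1+\log(1+s))$,
$$\sum_{u\in U_0}\ell_u=\sum_i\frac{s_i}{1+s_i}\ge\frac{n'\kappa'}{C_1L}$$
for an absolute constant $C_1$. Put $\ell=\kappa'/(2C_1L)$ and $U=\{u\in U_0:\ell_u\ge\ell\}$. Since every $\ell_u\le\kappa'$,
$$|U|\ge\frac{n'}{2C_1L}\ge\frac{n}{CL^2},\qquad\text{while}\qquad \ell\ge\frac{p}{CL^3n}.$$

Take $\Sigma=\lambda\bar\Gamma^{-1}/p$ on $\bar V$, and zero on $\bar V^\perp$. Its trace is at most 1. For $u\in U$, we have $\|z_u\|^2\ge\lambda\ell/p\ge\Delta^2/(CL^3)$. Also
$$\sum_{u\in U}e_ue_u^\top=\sum_{u\in U}\frac{a_u}{\ell_u}\bar\Gamma^{-1/2}\bar w_u\bar w_u^\top\bar\Gamma^{-1/2}\preceq\frac I\ell ,$$
so $k_U\ge|U|\ell\ge p/(CL^5)$.

Every user in $U$ has $T_u\ge m$. Therefore $H_U\Delta_U\ge R/(CL^5)$. By homogeneity, $c(n_U,H_U,k_U)\ge c(n,H,p)/(CL^5)$. Finally, $c(n,H,p)>R$ because $p>k$. ∎

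## APPENDIX B: PROOFS OF LEMMAS 4 AND 5

We treat both algorithms together, writing $\tau_j'=\tau_j$ in the global case. From $c(n,H,k)\le R$ and $\Delta/2<\alpha_J\le\Delta$, we obtain
$$d^2k\le R\Delta,\qquad d\tau_j\le\frac{2\alpha_j^2}{\Lambda},\qquad \frac{\sqrt{d\tau_j\tau_j'}}{\epsilon}\le\frac{\alpha_j}{\Lambda},\qquad \frac\Delta4\le\rho_j\alpha_j\le\Delta .\tag{7}$$
In particular $\tau_j\le1/2$. All union bounds below involve at most $CTL$ events.

**Proof of Lemma 4.** Routing is deterministic. Give each pair of a round and a layer its own independent randomness for the arm, the reward and the tree noise. Fix a cell and a layer $j$, and condition on all $\hat\jmath_t$ and all randomness of the layers before $j$.

Earlier layers never read the state of layer $j$. The matrices $A_j$ and $G_{u,j}$ are updated with $aM$, which does not involve the sampled arm. Hence, under this conditioning, the following are all deterministic:

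- the ready pairs of layer $j$ and the rounds played in it;
- the matrices of layer $j$;
- its sampling distributions.

The vectors $F_s\zeta_sr_s$ of layer $j$ are then independent, and so are the Gaussian parts of its noise.

Fix a ready pair $(t,j)$ and drop the indices. The matrix $P=M^{1/2}F^\top A^{-1/2}$ has $\|P\|_F^2\le\tau$. There are at most $2T$ releases in total, so with probability at least $1-\delta/2$ none contains a jump. In that case
$$M^{1/2}(\hat\beta-\bar\beta)=\sum_sPA^{-1/2}F_s\big(\zeta_sr_s-\mathbb E[\zeta_sr_s]\big)+PA^{-1/2}\nu ,$$
where $\nu$ is the total Gaussian noise in $b_j$.

By Lemma 2, the terms of the sum have norm at most $3\tau$ and total variance at most $3\tau$. By Bernstein's inequality, the sum has norm at most $CL\sqrt\tau$ with high probability.

In the global case, $\operatorname{Cov}\nu\preceq9h\sigma^2\tau'A$ directly. The same bound holds in the local case, because $\sum_u(v_uv_u^\top)\otimes G_{u,j}\preceq A$. Since $h\sigma^2\le CL^4/\epsilon^2$, the last term has norm at most $CL^{5/2}\sqrt{\tau\tau'}/\epsilon$ with high probability.

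The constants can be chosen, independently of $C_0$, so that both estimates hold for all ready pairs with probability at least $1-\delta/4$. By (2) and (7), the error on $X_{t,j}$ is then at most $C\alpha_j(L/\sqrt\Lambda+L^{5/2}/\Lambda)$. This is at most $\alpha_j$ when $C_0$ is large. ∎

**Proof of Lemma 5.** If $H\le R$, the regret is at most $2R$. If $k=0$, it is at most $2\sum_t\|\gamma_{u_t}\|\le CLR$, by Lemma 3(a) and Cauchy–Schwarz. It remains to treat cells that run Algorithm 1.

*Step 1: bias on played rounds.* Fix $j$, and let $e=A^{-1}\sum_sa_sF_sM_s\beta_{u_s}-\vartheta$. Consider a round played in layer $j$, and put $y=\bar\beta-\beta_{u_t}$ and $\gamma=\gamma_{u_t}$. Then $F^\top e=y+\gamma$. The updates are $A'=A+aFMF^\top$ and $e'=e-aA'^{-1}FMy$. Expanding,
$$\|e'\|_{A'}^2=\|e\|_A^2+a\|\gamma\|_M^2-a\|y\|_M^2+a^2\|FMy\|_{A'^{-1}}^2 .$$
By step 2 of the algorithm, the last term is at most $a\tau_j\|y\|_M^2$. Initially $\|e\|_A^2\le1$. Telescoping and using $M\preceq I/d$ gives, on every run,
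$$\sum_{t\text{ played in layer }j}a_t\|y_t\|_{M_t}^2\ \le\ K:=2+\frac2d\sum_t\|\gamma_{u_t}\|^2 .\tag{8}$$

*Step 2: bias on ready rounds.* Let $Y_t=\|\bar\beta_{t,j}-\beta_{u_t}\|^2_{M_{t,j}}$ if $(t,j)$ is ready, and $Y_t=0$ otherwise. A ready round with $\hat\jmath_t=j$ is played in layer $j$ with weight 1. So (8) gives $\sum_tY_t\mathbf 1\{\hat\jmath_t=j\}\le K$ on every run.

The value $Y_t$ is fixed before $\hat\jmath_t$ is drawn, and $\rho_j>0$. Hence also $Y_t\le K$. Since $1-e^{-s}\ge s/2$ on $[0,1]$, the process
$$\exp\Big(\sum_t\big(\rho_j/2-\mathbf 1\{\hat\jmath_t=j\}\big)Y_t/K\Big)$$
is a supermartingale. By Markov's inequality, $\sum_tY_t\le CKL/\rho_j$ for all cells and layers, with probability at least $1-\delta/8$.

Put $\mathcal E_{t,j}=\sqrt{2dY_t}$. By (7) and Lemma 3(a),
$$\sum_t\frac{\mathcal E_{t,j}^2}{\alpha_j}\le\frac{CL(d+L^2R\Delta)}{\Delta}\le CL^3R .\tag{9}$$

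*Step 3: one round.* On the event of Lemma 4, inequality (2) shows that a ready layer estimates every arm in its set within $\alpha+\mathcal E$. If $\mathcal E\le\alpha$, the best arm of the set survives. Otherwise the best remaining value drops by at most $2(\alpha+\mathcal E)\le4\mathcal E^2/\alpha$.

In both cases, every survivor is within $6\alpha+2\mathcal E\le7\alpha+\mathcal E^2/\alpha$ of the best arm before pruning. So a round played in layer $j$ has regret at most
$$14\alpha_j+4\sum_{i<j}\mathcal E_{t,i}^2/\alpha_i .$$
This also holds for $j=1$, because a round costs at most 2. By (9), the second terms sum to at most $CL^4R$.

*Step 4: counting rounds.* A round is played either in layer $\hat\jmath_t$ or with $a<1$. The sum $\sum_t\alpha_{\hat\jmath_t}$ has mean at most $HJ\Delta=JR$. By a Chernoff bound, it is at most $CLR$ in all cells, with probability at least $1-\delta/8$.

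If $a<1$, a constraint in step 2 of the algorithm is tight. Then one of the following holds.

- The quantity $\log\det A_j$ rises by at least $\log(1+\tau_j)\ge\tau_j/2$. Its total rise is at most $CdkL$.
- In the local case, $\sum_u\log\det G_{u,j}$ rises by at least $\tau_j'$. Its total rise is at most $CdnL$.

Since $n/\tau_j'=k/\tau_j$ in the local case, layer $j$ has at most $CdkL/\tau_j=CL\Lambda R/\alpha_j$ such rounds. Multiplying by $14\alpha_j$ and summing over the layers gives $CL^5R$. ∎

## APPENDIX C: PROOFS OF THE LOWER BOUNDS

Fix a witness with $H_U>0$. Drop the subscript $U$ and put $m=H/n$. We prove a lower bound of $\min\{H\Delta,c(n,H,k)\}/(CL^2)$, with $c=c_G$ for global privacy and $c=c_L^-$ for local privacy.

*Step 1: a well-conditioned subspace.* The matrix $\sum_Ue_ue_u^\top$ has trace $n$, rank at most $n$ and norm $n/k$. Its eigenvalues below $1/2$ sum to at most $n/2$. So the eigenvalues in some dyadic interval $[\mu,2\mu)$ sum to at least $n/(CL)$.

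Let the columns of $O\in\mathbb R^{N\times p}$ be the corresponding orthonormal eigenvectors, and put $f_u=O^\top e_u$. Then
$$\|f_u\|\le1,\qquad \mu I\preceq\sum_Uf_uf_u^\top\preceq2\mu I,\qquad \sum_U\|f_u\|^2\ge\frac n{CL},\qquad p\ge\frac k{CL}.\tag{10}$$

*Step 2: the instances.* Let $\Xi\in\mathbb R^{d\times p}$ have independent standard normal entries. We identify such matrices with vectors in $\mathbb R^D$, where $D=dp$. Let $b=C_2\sqrt L$ for a large constant $C_2$, let $0<\eta\le\Delta/b$, and put
$$\Theta=\frac{\Xi O^\top\Sigma^{1/2}}{b\sqrt d}.$$
Call the first $m$ visits of each $u\in U$ *active*. In these rounds the pool is
$$\Big\{\frac{b\eta}{\|z_u\|\sqrt d}\,s:\ s\in\{\pm1\}^d\Big\},$$
which lies in the unit ball. All other rounds have pool $\{0\}$ and reward $0$. From now on, $t$ ranges over active rounds.

The arm $s_t$ has linear value $\frac\eta d\langle\phi_t,\Xi\rangle$, where $\phi_t=s_tf_{u_t}^\top$ and $\|\phi_t\|^2\le d$. Let the reward be $\pm1$, with mean $\bar r_t$ equal to this value clipped to $[-\frac12,\frac12]$. We measure regret by the linear values. Step 5 removes the values of $\Xi$ that do not give valid instances.

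*Step 3: the score.* For a fixed $r\in\{\pm1\}^H$, let $K_r$ be the density of the transcript $\mathcal T$ with respect to the average of these $2^H$ laws. The likelihood is
$$\mathsf L(\Xi)=\sum_rK_r(\mathcal T)\prod_t\frac{1+r_t\bar r_t}{2}.$$
It is positive, bounded and Lipschitz in $\Xi$.

As a function of one $\bar r_t$, it has the form $(1+\bar r_t)p_++(1-\bar r_t)p_-$. Privacy gives $e^{-\epsilon}\le p_+/p_-\le e^\epsilon$. So its logarithmic derivative in $\bar r_t$ is at most $(e^\epsilon-1)/2\le\epsilon$ in absolute value. Almost everywhere, the score therefore satisfies
$$\Upsilon:=\nabla_\Xi\log\mathsf L=\frac\eta d\sum_tc_t\phi_t,\qquad |c_t|\le\epsilon .$$

Put $\theta=10^{-4}$ and $c_0=\theta/25$. In each of three cases, we find an orthogonal projection $P$, depending only on $\mathcal T$, such that
$$\operatorname{rank}P\le c_0D,\qquad \mathbb E\|P^\perp\Upsilon\|^2\le D .\tag{11}$$

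(i) *Suppose $H\eta\le\frac12d\sqrt{pH}$.* The score $\Upsilon$ is a conditional expectation of the score of $(\mathcal T,r)$. The latter is a sum of martingale differences, each with second moment at most $\frac43\eta^2/d$. So $\mathbb E\|\Upsilon\|^2\le\frac43H\eta^2/d\le D$, and $P=0$ works.

(ii) *Suppose $H\eta\le\sqrt{c_0}\,d^{3/2}p/\epsilon$.* Let $P$ project onto the eigenvectors of $\sum_t\phi_t\phi_t^\top$ with eigenvalue above $H/(c_0p)$. The trace of this matrix is at most $Hd$, so $\operatorname{rank}P\le c_0D$. Moreover,
$$\|P^\perp\Upsilon\|^2\le\frac{\eta^2}{d^2}\cdot\frac{H}{c_0p}\cdot H\epsilon^2\le D .$$

(iii) *Suppose the protocol is local and $H\eta\le d\sqrt{np}/\epsilon$.* For a fixed transcript, $K_r$ is a product of factors that each involve the rewards of at most one user. Hence $\mathsf L$ factors over the users. So $\Upsilon=\sum_u\Upsilon_u$, where $\Upsilon_u$ collects the terms of user $u$ and $\|\Upsilon_u\|\le\eta m\epsilon/\sqrt d$.

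The product still integrates to 1 if each user is given a separate copy of $\Xi$. It is a polynomial in the finitely many arm means, so we may differentiate under the integral. Differentiating in two different copies gives $\mathbb E\langle\Upsilon_u,\Upsilon_v\rangle=0$ for $u\ne v$. Thus $\mathbb E\|\Upsilon\|^2\le n\eta^2m^2\epsilon^2/d\le D$, and $P=0$ works.

*Step 4: condition (11) forces sign errors.* Independently of everything else, draw an active round $t$ with probability proportional to $\|f_{u_t}\|^2$, and a uniform coordinate $i\le d$. With $\mathbf 1_i$ the $i$-th basis vector, put
$$\psi=\mathbf 1_if_{u_t}^\top/\|f_{u_t}\|,\qquad y=\langle\psi,\Xi\rangle,\qquad s=s_{t,i}.$$
Then $y\sim\mathcal N(0,1)$, and (10) gives $\mathbb E\psi\psi^\top\preceq\frac2DI$. By (11),
$$\mathbb E\|P\psi\|^2\le2c_0,\qquad \mathbb E\langle P^\perp\psi,\Xi-\Upsilon\rangle^2\le8 .$$

Let $g$ be the continuous function that vanishes outside $[-2\theta,\theta]$, has slope $1$ on $(-2\theta,-\theta)$ and has slope $-\frac12$ on $(-\theta,\theta)$. For fixed $(\mathcal T,t,i)$, both $s$ and $P^\perp\psi$ are fixed. Integrate by parts in $\Xi$ along $P^\perp\psi$, against the Gaussian density times $\mathsf L$. This gives
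$$\mathbb E\big[\|P^\perp\psi\|^2g'(sy)\big]=\mathbb E\big[s\,g(sy)\,\langle P^\perp\psi,\Xi-\Upsilon\rangle\big].$$
We have $\mathbb Eg(sy)^2\le\theta^2\,\mathbb P(|y|\le2\theta)\le2\theta^3$. By Cauchy–Schwarz, the right side is at least $-4\theta^{3/2}$. The left side is at most $\mathbb P(sy\le-\theta)-\frac12\mathbb P(|y|<\theta)+c_0$. Therefore
$$\mathbb P(sy\le-\theta)\ge\theta/3-4\theta^{3/2}-c_0\ge\theta/4 .$$

The regret equals $\frac{2\eta}{d}\sum_{t,i}\max\{0,-s_{t,i}(\Xi f_{u_t})_i\}$. Using $\|f_u\|\ge\|f_u\|^2$ and (10), its expectation is at least
$$\frac{\eta\theta^2}{2}\sum_t\|f_{u_t}\|^2\ge\frac{\eta H}{CL}.\tag{12}$$

*Step 5: valid instances.* Call $\Xi$ *good* if both of the following hold:

- every entry in column $j$ of $\Xi O^\top\Sigma^{1/2}$ has absolute value at most $b\sqrt{\Sigma_{jj}}$, for every $j$;
- every entry of every $\Xi f_u$ has absolute value at most $b/2$.

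For good $\Xi$, we have $\|\Theta\|_F^2\le\operatorname{tr}\Sigma\le S^2$ and no mean is clipped. So the instance is valid.

By Gaussian tails, $\Xi$ is bad with probability at most $4dNe^{-b^2/8}$. The regret has $L^2$ norm at most $2\eta H$. By Cauchy–Schwarz, bad values of $\Xi$ contribute at most half of the bound (12) when $C_2$ is large. Hence some good $\Xi$ has expected regret at least $\eta H/(CL)$.

Finally, choose the largest $\eta\le\Delta/b$ allowed by at least one applicable case in Step 3. Since $p\ge k/(CL)$, the expected regret is at least $\min\{H\Delta,c(n,H,k)\}/(CL^2)$. Choosing a witness that attains at least half of the supremum in (1) proves Theorems 2(b) and 4(b). ∎
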